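# Non-homogeneous quasi-convex gradient systems: existence of solutions without compactness or smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem

$$\begin{cases}-x'(t)\in\partial\phi(x(t))+f(t), & \text{a.e. on }(0,+\infty)\\ x(0)=x_0\end{cases}$$

in a real Hilbert space, assuming only that $\phi$ is proper, lower semicontinuous, quasi-convex and bounded below. Here $\partial\phi$ is the closed convex hull of the limiting subdifferential of Rossi and Savaré. For $x_0\in\overline{\operatorname{dom}\phi}$ and $f\in L^1_{\rm loc}$, we prove that the backward Euler approximations, computed by minimization, have a subsequence which converges in norm, locally uniformly in time. This yields a global strong solution if $x_0\in\operatorname{dom}\phi$ and $f\in L^2_{\rm loc}$, or if $\phi$ is locally Lipschitz. Thus the basic existence theorems for convex gradient systems extend to quasi-convex ones, although uniqueness does not. In particular Peano's theorem, which fails for general $C^1$ gradient systems in Hilbert space, holds for quasi-convex ones. If $\phi$ has a minimum point and $f\in L^1(0,+\infty;H)$, the solutions so obtained converge weakly as $t\to+\infty$, and strongly when $\phi$ is even.

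**Keywords:** Gradient system, quasi-convex function, backward Euler discretization, mild solution, Peano's theorem.

**MSC(2020):** Primary: 34G25; Secondary: 47J35, 49J52, 26B25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The arrows $\rightharpoonup$ and $\to$ indicate weak and strong convergence, and $a^+=\max\{a,0\}$. A function $\phi:H\to(-\infty,+\infty]$ is quasi-convex when all its sublevel sets

$$K(c)=\{x\in H:\phi(x)\le c\},\qquad c\in\mathbb R,$$

are convex. Unless stated otherwise, **$\phi$ is proper, lower semicontinuous, quasi-convex and bounded below**, and it is normalized by $\inf\phi=0$. Each $K(c)$ is then weakly closed. We put

$$D=K(+\infty)=\overline{\operatorname{dom}\phi},\qquad d_c(x)=\operatorname{dist}(x,K(c)).$$

The set $D$ is convex, and $d_c$ decreases to $0$ on $D$ as $c\to+\infty$.

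For $x\in\operatorname{dom}\phi$, the Fréchet subdifferential $\hat\partial\phi(x)$ consists of the vectors $\xi$ such that $\phi(y)\ge\phi(x)+\langle\xi,y-x\rangle+o(|y-x|)$ as $y\to x$. Following Rossi and Savaré [19], we write $\xi\in\partial_\ell\phi(x)$ if

$$x_k\to x,\qquad \xi_k\rightharpoonup\xi,\qquad \xi_k\in\hat\partial\phi(x_k),\qquad \sup_k\phi(x_k)<+\infty$$

for some sequences $x_k,\xi_k$. We set $\partial\phi(x)=\overline{\operatorname{co}}\,\partial_\ell\phi(x)$. This is $\{\nabla\phi(x)\}$ if $\phi$ is $C^1$, the usual subdifferential if $\phi$ is convex, and Clarke's subdifferential if $\phi$ is locally Lipschitz [15, Theorem 3.57].

We are concerned with the system

$$\begin{cases}-x'(t)\in\partial\phi(x(t))+f(t), & \text{a.e. on }(0,+\infty)\\ x(0)=x_0\end{cases}\tag{1.1}$$

and with its backward Euler discretization, with steps $\lambda_n>0$,

$$x_n\in\operatorname*{Argmin}_{x\in H}\Big\{\phi(x)+\frac1{2\lambda_n}|x-x_{n-1}+f_n|^2\Big\},\qquad n\ge1.\tag{1.2}$$

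For differentiable $\phi$, (1.2) implies $x_{n-1}-x_n=\lambda_n\nabla\phi(x_n)+f_n$.

Goudou and Munier [12] studied the asymptotic behavior of (1.1) for smooth quasi-convex $\phi$ and $f=0$. Khatibzadeh and Mohebbi [13] treated integrable $f$ and the discrete system. They assume that $\nabla\phi$ is Lipschitz on bounded sets, and they obtain solutions from this regularity. In the convex case no regularity is needed: (1.1) has a strong solution for $x_0\in\operatorname{dom}\phi$ and $f\in L^2_{\rm loc}$, and the scheme converges for $x_0\in D$ and $f\in L^1_{\rm loc}$ (Brezis [2], Crandall and Evans [5]). We ask whether convexity of the sublevel sets is already enough for existence.

In infinite dimensions a continuous differential equation may have no solution [11, 20]. The usual existence theories for nonconvex gradient systems require either a quantitative substitute for monotonicity [1, 9] or compactness of sublevel sets [1, 19]. Quasi-convexity implies neither. Descent curves of quasi-convex functions have been constructed in $\mathbb R^d$, without forcing, in [7, 8, 14]; see also [17] for CAT(0) spaces. We know of no published existence theorem for (1.1) in infinite dimensions under quasi-convexity alone, even for $\phi\in C^1$.

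In Section 2, we prove that (1.1) has a mild solution for all $x_0\in D$ and $f\in L^1_{\rm loc}$. It has a strong solution if $x_0\in\operatorname{dom}\phi$ and $f\in L^2_{\rm loc}$, or if $\phi$ is locally Lipschitz. We then prove weak and strong convergence results for these solutions when $\operatorname{Argmin}\phi\ne\varnothing$ and $f$ is integrable. They cover even functions with forcing, whereas [13] treats even functions only for $f=0$.

In Section 3, we prove the main result, Theorem 3.6, on which existence rests: the Euler approximations are relatively compact in the norm topology. Two approximations need not approach each other, and $L^1$ forcing gives no bound on the energy. Instead we show that the pieces of a trajectory which start in a fixed sublevel set have small quadratic variation, and that this prevents any loss of norm in a weak limit.

Three classical ideas enter the proof: a proximal step is a projection onto a sublevel set (see [6]), monotone sequences of convex sets converge in the sense of Mosco [16], and lack of compactness can be measured by an asymptotic radius [10].

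Two examples on the line show the limits of the theory. For $\phi(x)=x^3$ and $f=0$, solutions can blow up, so some lower bound on $\phi$ is needed. Next, let

$$\phi'(x)=1-\sqrt{|x|}\quad(x\le\tfrac14),\qquad \phi'(x)=\tfrac12\quad(x\ge\tfrac14),\qquad f\equiv-1,\qquad x_0=0.\tag{1.3}$$

This $\phi$ is $C^1$ and quasi-convex, with minimum at $-1$. Both $0$ and $t^2/4$ solve (1.1) on $[0,1]$, so uniqueness fails.

## 2. Continuous case

In this section we solve (1.1) and study its solutions. We use results on (1.2) from Section 3, up to Theorem 3.6. Their proofs take nothing from the present section except the following definition.

**Definition 2.1.** Let $\{x_n\}$ satisfy (1.2), put $t_0=0$ and $t_n=\lambda_1+\dots+\lambda_n$, and suppose $t_n\to+\infty$. We associate with it the step functions

$$u(0)=x_0,\qquad u(t)=x_n,\quad g(t)=f_n/\lambda_n\qquad(t_{n-1}<t\le t_n)$$

and the mesh $\tau=\sup_n\lambda_n$. A sequence $(u_k,g_k,\tau_k)$ of such triples is an *approximating sequence* for (1.1) if

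$$\tau_k\to0,\qquad u_k(0)\to x_0,\qquad g_k\to f\ \text{ in }L^1_{\rm loc}([0,+\infty);H).$$

A *mild solution* is a locally uniform limit of such a sequence $u_k$. A *strong solution* is a function in $W^{1,1}_{\rm loc}([0,+\infty);H)$ which satisfies (1.1).

By Proposition 3.1, an approximating sequence is obtained by starting at $x_0$ and taking $\lambda_n=1/k$, $f_n=\int_{t_{n-1}}^{t_n}f$. We call such a sequence *standard*.

**Theorem 2.2.** *Let $x_0\in D$ and $f\in L^1_{\rm loc}([0,+\infty);H)$.*

*a) Problem (1.1) has a mild solution. Every mild solution is continuous and takes values in $D$.*

*b) Let $x^j$ be mild solutions with data $(x_0^j,f^j)\to(x_0,f)$ in $D\times L^1_{\rm loc}$. Then a subsequence converges locally uniformly to a mild solution of (1.1). In particular, the set of mild solutions is compact for this convergence.*

*c) Let $x$ be a mild solution, $0\le s\le t$ and $\mu=\min_{[s,t]}\phi(x(\cdot))\in[0,+\infty]$. Then*

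$$|x(t)-p|\le|x(s)-p|+\int_s^t|f|\qquad\text{for all }p\in K(\mu),\tag{2.1}$$

$$d_c(x(t))\le d_c(x(s))+\int_s^t|f|\qquad\text{whenever }K(c)\ne\varnothing.\tag{2.2}$$

*Proof.* a) This follows from Theorem 3.6.

b) For each $j$ choose a triple $(u_j,g_j,\tau_j)$ such that $\tau_j$, $\sup_{[0,j]}|u_j-x^j|$ and $\int_0^j|g_j-f^j|$ are at most $1/j$. These triples form an approximating sequence for (1.1), and Theorem 3.6 applies.

c) Let $u_k\to x$ locally uniformly. Lower semicontinuity gives $\liminf_k\min_{[s,t]}\phi(u_k)\ge\mu$. Hence (3.6) yields (2.1) for $p\in K(\mu)\cap\operatorname{dom}\phi$, which is dense in $K(\mu)$. Inequality (2.2) is the limit of (3.5) if $c$ is finite, and it is trivial if $c=+\infty$. □

The next closure lemma is of a familiar kind (compare [19]). We include a short proof.

**Lemma 2.3.** *Let $\xi_k\rightharpoonup\xi$ in $L^2(0,T;H)$. Suppose that for a.e. $t$ we have $u_k(t)\to x(t)$, $\sup_k\phi(u_k(t))<+\infty$ and $\xi_k(t)\in\hat\partial\phi(u_k(t))$. Then $\xi(t)\in\partial\phi(x(t))$ for a.e. $t$.*

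*Proof.* By Mazur's lemma, there are convex combinations $\sum_{k\ge i}a_{ik}\xi_k$ which converge to $\xi$ a.e. as $i\to\infty$. By Fatou's lemma,

$$M(t):=\liminf_i\sum_{k\ge i}a_{ik}|\xi_k(t)|^2<+\infty\quad\text{for a.e. }t.$$

Fix $t$ with all these properties. Then $\{\xi_k(t)\}$ has a bounded subsequence, so the set $Z$ of its weak subsequential limits is nonempty. Moreover $Z\subset\partial_\ell\phi(x(t))$.

Suppose that $\langle w,\cdot\rangle\le b$ on $Z$, and let $\delta>0$. For all large $k$,

$$\langle w,\xi_k(t)\rangle\le b+\delta+\delta|\xi_k(t)|^2.$$

Indeed, a subsequence violating this would be bounded, and would produce $z\in Z$ with $\langle w,z\rangle\ge b+\delta$. Averaging gives $\langle w,\xi(t)\rangle\le b+\delta+\delta M(t)$. Letting $\delta\to0$ and using the separation theorem, we get $\xi(t)\in\overline{\operatorname{co}}\,Z$. □

**Theorem 2.4.** *a) If $x_0\in\operatorname{dom}\phi$ and $f\in L^2_{\rm loc}([0,+\infty);H)$, then (1.1) has a mild solution which is also strong. It satisfies $x'\in L^2_{\rm loc}([0,+\infty);H)$ and*

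$$\phi(x(t))+\frac12\int_0^t|x'+f|^2\le\phi(x_0)+\frac12\int_0^t|f|^2,\qquad t\ge0.\tag{2.3}$$

*b) If $\phi:H\to\mathbb R$ is locally Lipschitz, $x_0\in H$ and $f\in L^1_{\rm loc}([0,+\infty);H)$, then every mild solution is strong. In particular, if $\phi$ is $C^1$, the equation $-x'=\nabla\phi(x)+f$ has a global solution from every initial point.*

*Proof.* Let $u_k$ be an approximating sequence which converges to $x$. In case a), take a convergent subsequence of a standard one. For the $k$-th scheme put

$$\xi_k(t)=(x_{n-1}-x_n-f_n)/\lambda_n\qquad(t_{n-1}<t\le t_n).$$

By Proposition 3.1, $\xi_k(t)\in\hat\partial\phi(u_k(t))$. Fix $T>0$.

In case a), comparing $x_n$ with $x_{n-1}$ in (1.2) and summing gives

$$\phi(u_k(t))+\frac12\int_0^t|\xi_k|^2\le\phi(x_0)+\frac12\int_0^{t+\tau_k}|f|^2.\tag{2.4}$$

In case b), $\phi$ and $\hat\partial\phi$ are bounded on a neighborhood of the compact set $x([0,T])$, and this neighborhood contains $u_k([0,T])$ for large $k$.

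In both cases we may therefore assume that $\phi(u_k)$ is uniformly bounded on $[0,T]$ and that $\xi_k\rightharpoonup\xi$ in $L^2(0,T;H)$. At every node $t$ we have $u_k(t)=u_k(0)-\int_0^t(\xi_k+g_k)$. Hence $x(t)=x_0-\int_0^t(\xi+f)$ for $t<T$, and Lemma 2.3 shows that $x$ is a strong solution. Finally, (2.3) follows from (2.4) by lower semicontinuity. □

**Remark 2.5.** Both solutions in (1.3) are mild. Indeed, for small $\varepsilon>0$ the data $(x_0,f)=(\varepsilon,-1)$ and $(-\varepsilon^2,\varepsilon-1)$ have unique solutions, which are therefore mild, and Theorem 2.2 b) applies as $\varepsilon\to0$. Thus subsequences cannot be avoided in Theorem 3.6.

For $C^1$ functions, however, the ambiguity lies in one scalar function. If two solutions with the same data satisfy $\phi(x(t))=\phi(y(t))$ for all $t$, quasi-convexity gives $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge0$ along them, and so $x=y$.

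Quasi-convexity cannot be dropped from Theorem 2.4. The following example is a gradient system in the spirit of [11, 20].

**Example 2.6.** Let $H=\mathbb R\times\ell^2$, with points $(s,y)$. Take a smooth $\rho:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,+\infty)$. Take a nondecreasing $C^1$ function $\chi$ on $[0,+\infty)$ which equals $\frac23r^{3/2}$ for $r\le1$ and is constant for $r\ge2$. Put

$$Q(s,y)=\Big(\sum_{i\ge1}\rho(2^is)^2(y_i^+)^2\Big)^{1/2},\qquad \psi(s,y)=s^3\chi(Q/s^2)\quad(s>0),$$

and $\psi=0$ for $s\le0$. The function $\psi$ is $C^1$ for $s>0$, and for $0<s<1$,

$$|\psi|\le Cs^3,\qquad|\nabla\psi|\le C\Big(s+\sup_{2^is>1/4}|y_i|\Big).$$

The last bound tends to $0$ as $(s,y)\to(0,\bar y)$, so $\psi\in C^1(H)$. Let $\phi=-\kappa(s)\psi$, where $\kappa$ is smooth, compactly supported and equal to $1$ near $0$. Then $\phi$ is bounded and $C^1$. On $(0,1]$ let $f=-(1,h)$, where $h(t)=t^2e_i$ for $2^{-i}<t\le2^{1-i}$ and $\{e_i\}$ is the usual basis of $\ell^2$.

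We claim that (1.1) has no local strong solution from the origin. If it had one, then $t/2\le s(t)\le2t$ for small $t$. Each $y_i$ is nondecreasing. For $t>2^{-i}$ we have $y_i(t)>0$ and $\rho(2^is(t))=1$. Thus $Q>0$ for $t>0$, and

$$y_i'=a(t)\rho(2^is)^2y_i+h_i,\qquad a=s\chi'(Q/s^2)/Q,$$

with $a$ continuous for $t>0$. Since $y_i$ vanishes for $t\le2^{-i-3}$, this linear equation shows that it vanishes for $t\le2^{-i}$. Consequently $Q=|y|$ and $y'=ay+h$.

Now $r=|y|$ is positive for $t>0$ and satisfies $r'\ge\sqrt r$ wherever $r\le t^2/4$. Hence $r\ge t^2/4$, and so $|(y/r)'|\le|h|/r\le4$. Thus $y/r$ converges to a unit vector as $t\downarrow0$. This is impossible, because each of its coordinates vanishes for small $t$.

We turn to asymptotic behavior. The proof combines (2.2) with Opial's lemma, Bruck's symmetry argument [4], and the ball argument of [12, 13]. Opial's lemma [18] states that a bounded trajectory converges weakly if $\lim_{t\to\infty}|x(t)-z|$ exists for each of its weak cluster points $z$.

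**Theorem 2.7.** *Suppose that $\operatorname{Argmin}\phi\ne\varnothing$, $f\in L^1(0,+\infty;H)$, and $x$ is a mild solution of (1.1). Then $x(t)\rightharpoonup x^*$ as $t\to+\infty$, for some $x^*\in H$. The convergence is strong in each of the following cases:*

*a) $\phi$ is even;*

*b) $\operatorname{int}(\operatorname{Argmin}\phi)\ne\varnothing$;*

*c) $\phi$ is continuous at some minimum point and $x^*\notin\operatorname{Argmin}\phi$.*

*If $\phi$ is locally Lipschitz, then $0\in\partial\phi(x^*)$.*

*Proof.* Put $F(s)=\int_s^\infty|f|$ and $\mu(s)=\inf_{t\ge s}\phi(x(t))$. By (2.1), $\lim_t|x(t)-p|$ exists for every $p$ in the closure $C$ of $\bigcup_sK(\mu(s))$. Since $C\supset\operatorname{Argmin}\phi$, the trajectory is bounded.

Let $z$ be a weak cluster point. We claim that the ball $\bar B(z,F(s))$ meets $K(\mu(s))$. This is clear if $\mu(s)=+\infty$. Otherwise let $c>\mu(s)$. The trajectory visits $K(c)$ at some time $t\ge s$, so (2.2) and the weak lower semicontinuity of $d_c$ give $d_c(z)\le F(s)$. The claim follows by weak compactness as $c\downarrow\mu(s)$. Hence $z\in C$, and Opial's lemma gives weak convergence.

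a) Here $0\in\operatorname{Argmin}\phi$, so $|x(t)|$ has a limit. For $s<t$ let $\mu=\min_{[s,t]}\phi(x(\cdot))$, and let $p$ be the projection of $x(t)$ onto $K(\mu)$. By (2.2), $|x(t)-p|\le F(s)$. Applying (2.1) to $-p\in K(\mu)$, we obtain

$$2|x(t)|\le|x(s)+x(t)|+3F(s).$$

By the parallelogram law, $|x(t)-x(s)|\to0$ as $s,t\to+\infty$.

b), c) In both cases some $K(\mu(s_0))$ contains a ball $\bar B(\tilde x,r)$. In case c) this holds because $\lim_s\mu(s)\ge\phi(x^*)>0$. For $s_0\le s<t$ with $x(s)\ne x(t)$, apply (2.1) to

$$p=\tilde x-r\frac{x(t)-x(s)}{|x(t)-x(s)|}.$$

With a constant $M$ independent of $s$ and $t$, this gives

$$2r|x(t)-x(s)|\le|x(s)-\tilde x|^2-|x(t)-\tilde x|^2+M\int_s^t|f|.$$

So the trajectory has finite length on $[s_0,+\infty)$ and converges strongly.

Finally, let $\phi$ be locally Lipschitz. If $x^*$ is a minimum point, then $0\in\partial\phi(x^*)$. Otherwise, by Theorem 2.4 b) and the proof of c), the function $-x'-f\in\partial\phi(x)$ is integrable. It therefore tends to $0$ along a sequence $t_j\to+\infty$. Since Clarke's subdifferential has a closed graph, $0\in\partial\phi(x^*)$. □

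For continuous vector fields, local existence has a shorter proof, which needs no potential and also covers sums. It depends on local boundedness of the field, so it does not give Theorems 2.2 and 2.4. Recall that $A$ is *quasi-monotone* if $\langle A(x),y-x\rangle>0$ implies $\langle A(y),y-x\rangle\ge0$. Gradients of quasi-convex functions have this property. The monotone case of the next theorem goes back to Browder [3].

**Theorem 2.8.** *Let $A=A_1+\dots+A_m$, where each $A_i$ is continuous and quasi-monotone on a neighborhood of $x_0$, and let $f\in L^1_{\rm loc}([0,+\infty);H)$. Then the problem $-x'=A(x)+f$, $x(0)=x_0$, has a solution in $W^{1,1}(0,T;H)$ for some $T>0$.*

*Proof.* Take a closed ball centered at $x_0$, inside this neighborhood, on which all $A_i$ are bounded. We claim that for $y_k\rightharpoonup y$ in this ball,

$$\limsup_k\langle A_i(y_k),y-y_k\rangle\le0.\tag{2.5}$$

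Otherwise, along a subsequence, $a_k=A_i(y_k)\rightharpoonup a$ and $\langle a_k,y-y_k\rangle\ge\delta>0$. For fixed $k$ and large $l$ we have $\langle a_k,y_l-y_k\rangle>0$. Hence $\langle a_l,y_l-y_k\rangle\ge0$, and so $\langle a_l,y-y_k\rangle\ge\delta$. Letting $l\to\infty$ and then $k\to\infty$ gives a contradiction.

Define $x_k(t)=x_0$ for $t\le0$, and $-x_k'=A(y_k)+f$ for $t>0$, where $y_k(t)=x_k(t-1/k)$. For small $T$ these curves stay in the ball on $[0,T]$, and $|x_k'|\le C+|f|$. So $y_k-x_k\to0$ uniformly, and a subsequence converges weakly at every $t$ to an absolutely continuous function $x$. We have

$$\frac12|x_k(t)-x(t)|^2=\sum_i\int_0^t\langle A_i(y_k),x-x_k\rangle+\int_0^t\langle f+x',x-x_k\rangle.$$

By (2.5) and Fatou's lemma, the upper limit of the right side is at most $0$. Thus $x_k(t)\to x(t)$ for every $t$, and we can pass to the limit in the integral equation. □

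## 3. Discrete case

This section is devoted to (1.2). The first proposition shows that the sequence $\{x_n\}$ exists for arbitrary positive steps.

**Proposition 3.1.** *For $\lambda>0$ and $y\in H$, the function $\phi+\frac1{2\lambda}|\cdot-y|^2$ has a minimum point. Each minimum point $x$ satisfies $(y-x)/\lambda\in\hat\partial\phi(x)$ and*

$$\langle y-x,p-x\rangle\le0\qquad\text{if }\phi(p)\le\phi(x),\tag{3.1}$$

$$|x-p|\le|y-p|+\sqrt{2\lambda(\phi(p)-\phi(x))^+}\qquad\text{for all }p\in\operatorname{dom}\phi.\tag{3.2}$$

*Proof.* The function is proper, coercive and weakly lower semicontinuous, so it attains its minimum. The inclusion is the first order optimality condition. By minimality, $x$ is the point of $K(\phi(x))$ nearest to $y$. This gives (3.1), and also (3.2) when $\phi(p)\le\phi(x)$.

If $\phi(p)>\phi(x)$, let $q$ be the projection of $y$ onto $K(\phi(p))$. This set contains both $p$ and $x$. Therefore $|q-p|\le|y-p|$ and

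$$|x-q|^2\le|x-y|^2-|q-y|^2\le2\lambda(\phi(q)-\phi(x))\le2\lambda(\phi(p)-\phi(x)).$$

The triangle inequality gives (3.2). □

**Lemma 3.2.** *Let $\{x_n\}$ satisfy (1.2), let $0\le m\le n$ and $p\in\operatorname{dom}\phi$. Put $F=\sum_{m<i\le n}|f_i|$ and $\mu=\min_{m<i\le n}\phi(x_i)$, with $\mu=+\infty$ if $m=n$. Then*

$$|x_n-p|\le|x_m-p|+F+\sqrt{2(t_n-t_m)(\phi(p)-\mu)^+},\tag{3.3}$$

$$|x_n-p|^2\le|x_m-p|^2-2\sum_{m<i\le n}\langle f_i,x_i-p\rangle\qquad\text{if }\phi(p)\le\mu,\tag{3.4}$$

$$d_c(x_n)\le d_c(x_m)+F\qquad\text{if }c<+\infty\text{ and }K(c)\ne\varnothing.\tag{3.5}$$

*Proof.* We prove (3.3) for all $p$ by induction on $n-m$. The case $n=m$ is trivial. By (3.2),

$$|x_{m+1}-p|\le|x_m-p|+|f_{m+1}|+\sqrt{2\lambda_{m+1}(\phi(p)-\phi(x_{m+1}))^+}.$$

If $\phi(p)\le\phi(x_{m+1})$, the square root vanishes, and we apply the induction hypothesis to $m+1$, $n$ and $p$. Otherwise we apply it with $x_{m+1}$ in place of $p$, and get

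$$|x_n-x_{m+1}|\le F-|f_{m+1}|+\sqrt{2(t_n-t_{m+1})(\phi(x_{m+1})-\mu)}.$$

Adding the two estimates and using the Cauchy–Schwarz inequality gives (3.3).

If $\phi(p)\le\phi(x_i)$, then (3.1) gives $\langle x_{i-1}-x_i,x_i-p\rangle\ge\langle f_i,x_i-p\rangle$. Hence

$$|x_{i-1}-p|^2\ge|x_i-p|^2+2\langle f_i,x_i-p\rangle,$$

and (3.4) follows by summation.

It suffices to prove (3.5) for one step. If $x_i\in K(c)$, there is nothing to prove. Otherwise use (3.2), with $p$ the projection of $x_{i-1}$ onto $K(c)$. □

The next lemma replaces the energy estimate. The forcing may raise $\phi$ many times, but by (3.5) it can add only a limited total amount to the distance from each sublevel set.

**Lemma 3.3.** *Let $\{x_n\}$ satisfy (1.2), let $0<c<+\infty$, and let $0\le m_1\le n_1\le m_2\le\dots\le m_J\le n_J=N$. Suppose that $x_{m_j}\in K(c)$ for every $j$. Put*

$$\omega_j=\max_{m_j\le i\le n_j}|x_i-x_{m_j}|,\qquad\alpha=\max_j\omega_j,\qquad F=\sum_{i=1}^N|f_i|.$$

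*Then for every integer $M\ge1$,*

$$\sum_{j=1}^J\omega_j^2\le\frac{4c\,t_N}M+6\alpha M\big(d_{c/M}(x_0)+F\big).$$

*Proof.* Write $h_j=t_{n_j}-t_{m_j}$ and $F_j=\sum_{m_j<i\le n_j}|f_i|$. Let $l(j)$ be the least $l\in\{1,\dots,M\}$ such that $K(lc/M)$ contains some $x_i$ with $m_j\le i\le n_j$. All iterates in this range satisfy $\phi(x_i)\ge(l(j)-1)c/M$.

Let $p$ be the projection of $x_{m_j}$ onto $K(l(j)c/M)$, and put $\delta_j=|x_{m_j}-p|$. By (3.3),

$$\omega_j\le2\delta_j+F_j+\sqrt{2h_jc/M}.$$

Since also $\omega_j\le\alpha$, we have $\omega_j\le\min\{\alpha,2\delta_j+F_j\}+\sqrt{2h_jc/M}$. Therefore

$$\omega_j^2\le2\alpha(2\delta_j+F_j)+4h_jc/M.$$

Fix $l$, and let $j_1<j_2<\cdots$ be the indices with $l(j)=l$. The distance to $K(lc/M)$ vanishes somewhere in each of the corresponding ranges. By (3.5),

$$\delta_{j_1}\le d_{c/M}(x_0)+\sum_{i\le m_{j_1}}|f_i|,\qquad\delta_{j_{r+1}}\le\sum_{m_{j_r}<i\le m_{j_{r+1}}}|f_i|.$$

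Summing over $r$ and $l$ gives $\sum_j\delta_j\le M(d_{c/M}(x_0)+F)$. Since $\sum F_j\le F$ and $\sum h_j\le t_N$, the lemma follows. □

**Lemma 3.4.** *If $z_k\in\operatorname{dom}\phi$ and $z_k\rightharpoonup z$, then there are $q_k\to z$ with $\phi(q_k)\le\phi(z_k)$.*

*Proof.* We must show that $\operatorname{dist}(z,K(\phi(z_k)))\to0$. Every real sequence has a monotone subsequence, so we may assume that $\phi(z_k)$ is monotone. If it is nonincreasing, each $K(\phi(z_k))$ contains a tail of the sequence, and hence contains $z$. If it is nondecreasing, these sets increase. The closure of their union is then convex, so it contains $z$, and the distances tend to $0$. □

Now let $x_0\in D$ and $f\in L^1_{\rm loc}([0,+\infty);H)$, and let $(u_k,g_k,\tau_k)$ be an approximating sequence. We may assume $\tau_k\le1$. For a given $T>0$, put

$$\beta(h)=\sup_{0\le s\le T}\int_s^{s+h}|f|,\qquad\varepsilon_k=\int_0^{T+1}|g_k-f|+\beta(\tau_k),\qquad\gamma_c(h)=\beta(h)+\sqrt{2ch}.$$

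Then $\varepsilon_k\to0$, and $\gamma_c(h)\to0$ as $h\to0$ for each finite $c$. For $0\le s\le t\le T$ and $p\in\operatorname{dom}\phi$, inequality (3.3) gives

$$|u_k(t)-p|\le|u_k(s)-p|+\int_s^t|f|+\varepsilon_k+\sqrt{2(t-s+\tau_k)\Big(\phi(p)-\min_{[s,t]}\phi(u_k)\Big)^+}.\tag{3.6}$$

In particular,

$$|u_k(t)-p|\le|u_k(s)-p|+\gamma_c(t-s)+\varepsilon_k+\sqrt{2c\tau_k}\qquad\text{for }p\in K(c).\tag{3.7}$$

Taking $s=0$, we see that the functions $u_k$ are uniformly bounded on $[0,T]$.

**Lemma 3.5.** *There are a subsequence, a countable set $S\subset[0,T]$, and a bounded, weakly continuous function $u:[0,T]\setminus S\to D$ such that $u_k(t)\rightharpoonup u(t)$ for all $t\in[0,T]\setminus S$.*

*Proof.* Let $P\subset\operatorname{dom}\phi$ be the countable set of all values $u_k(t)$ with $t>0$. Choose a subsequence along which $|u_k(t)-p|$ converges for all $p\in P$ and all rational $t\in[0,T]$.

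Fix $p\in P$, and put $c=\phi(p)$ and $r_p(t)=\limsup_k|u_k(t)-p|$. By (3.7),

$$r_p(t)\le r_p(s)+\gamma_c(t-s)\qquad(s\le t).$$

So $r_p$ has one-sided limits everywhere, and has at most countably many discontinuities. Let $S$ consist of $0$, $T$ and the discontinuities of all $r_p$.

For $t\notin S$ and rational $t'\in(t,T)$, inequality (3.7) gives

$$r_p(t')\le\liminf_k|u_k(t)-p|+\gamma_c(t'-t).$$

Letting $t'\downarrow t$, we see that $|u_k(t)-p|\to r_p(t)$. Consequently, for $p,p'\in P$, the products $\langle u_k(t),p-p'\rangle$ converge to a continuous function on $[0,T]\setminus S$. The points $u_k(t)$ are bounded and lie in $P$, so they converge weakly, and their limit is weakly continuous in $t$. It belongs to $D$ because $D$ is closed and convex. □

**Theorem 3.6.** *Let $\phi$ be proper, lower semicontinuous, quasi-convex and bounded below. Let $x_0\in\overline{\operatorname{dom}\phi}$ and $f\in L^1_{\rm loc}([0,+\infty);H)$. Then every approximating sequence for (1.1) has a subsequence which converges in norm, uniformly on bounded intervals, to a continuous function with values in $\overline{\operatorname{dom}\phi}$.*

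*Proof.* The main task is to show that, for every $T$, the set $X=\bigcup_ku_k([0,T])$ is relatively compact.

Suppose it is not. Each $u_k$ takes finitely many values on $[0,T]$. So, along a subsequence, there are $\theta>0$ and times $s_k\to s$ with

$$|u_k(s_k)-u_l(s_l)|\ge\theta\qquad(k\ne l).\tag{3.8}$$

If $s=0$, then (3.7) gives $\limsup_k|u_k(s_k)-p|\le|x_0-p|$ for all $p\in\operatorname{dom}\phi$. Since $x_0\in D$, this contradicts (3.8). So $s>0$.

Enlarge $T$ so that $s<T$, and fix a subsequence, a set $S$ and a function $u$ as in Lemma 3.5. If $b_k\le b_k'$ converge to $b\le b'\le s$ and $q_k\to q$, dominated convergence gives

$$\int_{b_k}^{b_k'}\langle g_k,u_k-q_k\rangle\to\int_b^{b'}\langle f,u-q\rangle.\tag{3.9}$$

When $b_k$ and $b_k'$ are nodes, the integral on the left is the sum which appears in (3.4).

*Step 1: a partition.* Fix $c\in[1,+\infty)$ and an integer $J\ge1$, and put $h=s/J$. The function $d_c(u(\cdot))$ is bounded and lower semicontinuous on $[0,T]\setminus S$. For $1\le j\le J$ choose $a_j\in((j-1)h,jh)\setminus S$ with

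$$d_c(u(a_j))\le\frac1h\int_{(j-1)h}^{jh}d_c(u(t))\,dt.\tag{3.10}$$

Put $a_0=0$ and $a_{J+1}=s$, so that $a_{j+1}-a_j\le2h$. Put

$$v_j^k=u_k(a_j)\quad(0\le j\le J),\qquad v_{J+1}^k=u_k(s_k).$$

For large $k$, the *$j$-th block* of the $k$-th scheme consists of its iterates from $v_j^k$ to $v_{j+1}^k$, both included.

We pass to a further subsequence, depending on $c$ and $J$, such that for each $j$ the $j$-th block meets $K(c)$ either for all $k$ or for no $k$. We also arrange that the finitely many bounded sequences introduced in Steps 1 and 2 converge, weakly in the case of vectors.

In particular $v_j^k\rightharpoonup v_j$, where $v_0=x_0$ and $v_j=u(a_j)$ for $1\le j\le J$. Let $p_j$ be the projection of $v_j$ onto $K(c)$, and put

$$E_j=\lim_k|v_j^k-v_j|^2,\qquad W_j=E_j+d_c(v_j)^2.$$

For $p\in K(c)$ we have

$$\lim_k|v_j^k-p|^2=E_j+|v_j-p|^2\ge W_j,\tag{3.11}$$

with equality at $p=p_j$. Moreover $W_0=d_c(x_0)^2$, while (3.8) gives $W_{J+1}\ge E_{J+1}\ge\theta^2/4$.

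*Step 2: the growth of $W_j$ across a block.* For $0\le j\le J$, put

$$F_j=\int_{a_j}^{a_{j+1}}|f|,\qquad I_j=2\int_{a_j}^{a_{j+1}}|\langle f,u-p_j\rangle|.$$

There are two cases.

1) The $j$-th block does not meet $K(c)$. Then (3.4) applies to the whole block with $p=p_j$. By (3.9) and (3.11),

$$W_{j+1}\le W_j+I_j.$$

In this case we set $\omega_j=0$.

2) The $j$-th block meets $K(c)$. Let $w^k$ be its first iterate in $K(c)$, and let $b_k$ be the corresponding node. Then $w^k\rightharpoonup w\in K(c)$ and $b_k\to b\in[a_j,a_{j+1}]$.

If $w^k$ is not the initial iterate of the block, (3.4) applies with $p=p_j$ up to the iterate preceding $w^k$. By (3.2), the remaining step increases the distance to $p_j$ by at most $\varepsilon_k+\sqrt{2c\tau_k}$. So, whether or not $w^k$ is the initial iterate,

$$E:=\lim_k|w^k-w|^2\le\lim_k|w^k-p_j|^2\le W_j+I_j.\tag{3.12}$$

Consider now the iterates from $w^k$ to $v_{j+1}^k$. Let $\omega_j^k$ be their largest distance from $w^k$, and let $z^k$ be one of them at which $\phi$ is least. Write $\omega_j^k\to\omega_j$ and $z^k\rightharpoonup z$. By Lemma 3.4, there are $q_k\to z$ with $\phi(q_k)\le\phi(z^k)$. Hence (3.4) applies to this part of the block with $p=q_k$. Passing to the limit by (3.9), we get

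$$E_{j+1}\le\lim_k|v_{j+1}^k-z|^2\le E+|w-z|^2-2\int_b^{a_{j+1}}\langle f,u-z\rangle.$$

By weak lower semicontinuity of the norm, the points $z$, $v_{j+1}$ and $u(t)$, for $t\in(b,a_{j+1})\setminus S$, all lie within $\omega_j$ of $w$. Therefore

$$E_{j+1}\le E+\omega_j^2+4\omega_jF_j,\qquad d_c(v_{j+1})\le\omega_j.$$

Together with (3.12), this shows that in both cases

$$W_{j+1}\le W_j+I_j+2\omega_j^2+4\omega_jF_j.$$

Summing over $j$, we obtain

$$\frac{\theta^2}4\le d_c(x_0)^2+\sum_{j=0}^JI_j+2\sum_{j=0}^J\omega_j^2+4\max_j\omega_j\int_0^T|f|.\tag{3.13}$$

*Step 3: refinement of the partition.* Inequality (3.7), used from time $b_k$ with $p=w^k$, gives $\omega_j\le\gamma_c(2h)$. Apply Lemma 3.3 to the parts of the blocks which start at the points $w^k$, and let $k\to\infty$. For every $M\ge1$,

$$\sum_j\omega_j^2\le\frac{4cT}M+6\gamma_c(2h)M\Big(d_{c/M}(x_0)+\int_0^T|f|\Big).$$

Since $M$ is arbitrary, the last two terms of (3.13) tend to $0$ as $J\to\infty$ with $c$ fixed.

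Next,

$$\frac12\sum_jI_j\le\sum_j\int_{a_j}^{a_{j+1}}|\langle f,u-v_j\rangle|+\sum_jF_j\,d_c(v_j).$$

The first sum on the right tends to $0$ as $J\to\infty$, by the weak continuity of $u$ and dominated convergence.

For the second sum, let $R$ be a bound for $d_1$ on the range of $u$ and at $x_0$. Then $d_c(v_j)\le R$ for $0\le j\le J$. For any $\Lambda>0$,

$$F_j\le2h\Lambda+\int_{a_j}^{a_{j+1}}(|f|-\Lambda)^+.$$

Using (3.10) for $j\ge1$, we find

$$\sum_jF_j\,d_c(v_j)\le2h\Lambda R+2\Lambda\int_0^Td_c(u)+R\int_0^T(|f|-\Lambda)^+.$$

Letting $J\to\infty$ in (3.13) now gives

$$\frac{\theta^2}4\le d_c(x_0)^2+4\Lambda\int_0^Td_c(u)+2R\int_0^T(|f|-\Lambda)^+.$$

Here $\theta$, $u$ and $R$ do not depend on $c$ or $\Lambda$. Since $x_0$ and the values of $u$ lie in $D$, the first two terms tend to $0$ as $c\to+\infty$. Letting then $\Lambda\to+\infty$, we get $\theta=0$. This contradiction proves that $X$ is relatively compact.

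*Step 4: uniform convergence.* Let $\eta>0$. By Dini's theorem, there is a finite $c$ such that $d_c\le\eta$ on the compact set $\overline X\cap D$. This set contains $x_0$ and all $u_k(t)$ with $0<t\le T$. So $d_c(u_k(t))\le2\eta$ on $[0,T]$ for large $k$.

For $0\le t\le t'\le T$, apply (3.7) with $p$ the projection of $u_k(t)$ onto $K(c)$. This gives

$$|u_k(t')-u_k(t)|\le4\eta+\gamma_c(t'-t)+\varepsilon_k+\sqrt{2c\tau_k}.$$

By the compactness just proved, a subsequence converges in norm at every rational time. The last estimate shows that this subsequence is uniformly Cauchy on every $[0,T]$ and that its limit is continuous. The limit takes values in $D$ because $D$ is closed. □

We end with the discrete counterpart of Theorem 2.7. It requires no upper bound on the steps, and case a) removes the hypothesis $f_n\equiv0$ from the strong convergence result [13, Theorem 3.9].

**Theorem 3.7.** *Suppose that $\operatorname{Argmin}\phi\ne\varnothing$, $\sum_n|f_n|<+\infty$, and $\{x_n\}$ satisfies (1.2). Then $x_n\rightharpoonup x^*$ for some $x^*\in H$. The convergence is strong in cases a), b) and c) of Theorem 2.7. If $\phi$ is locally Lipschitz and $\sum_n\lambda_n=+\infty$, then $0\in\partial\phi(x^*)$.*

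*Proof.* The convergence assertions of Theorem 2.7 were derived from (2.1) and (2.2) alone. By (3.3) and (3.5), both inequalities hold for $\{x_n\}_{n\ge1}$, with sums in place of integrals. The same arguments therefore apply.

Let $\phi$ be locally Lipschitz and $\sum_n\lambda_n=+\infty$. We may assume $x^*\notin\operatorname{Argmin}\phi$. Then the argument for c) gives $\sum_n|x_n-x_{n-1}|<+\infty$. So the vectors

$$\xi_n=(x_{n-1}-x_n-f_n)/\lambda_n\in\hat\partial\phi(x_n)$$

satisfy $\sum_n\lambda_n|\xi_n|<+\infty$. Hence $\liminf_n|\xi_n|=0$. Since $x_n\to x^*$ and $\phi(x_n)\to\phi(x^*)$, it follows that $0\in\partial\phi(x^*)$. □
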